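# Note on L-convex Function Minimization Algorithms: Kolmogorov's Algorithm with a Moving Origin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov's primal algorithm for an L-convex function holds one variable fixed as the origin. It needs at most $2\mu$ iterations, where $\mu$ is the number needed by Murota's steepest descent algorithm. We ask what happens if the origin may change in every iteration. For $n\ge3$ variables, with arbitrary origins, signs and tie-breaking, the worst-case number of iterations is $\Theta(n^2\mu^2)$. Choosing an origin and a sign amounts to prescribing the status of one element in the next move. If one element may be forced into the move and another out of it, $2^{\Omega(n)}$ iterations can occur with $\mu\le3$.

## 1 Introduction

L-convex functions were introduced by Murota [7], and L$^\natural$-convex functions by Fujishige–Murota [1]. Fixing any one variable of an L-convex function at zero gives an L$^\natural$-convex function, and every L$^\natural$-convex function arises in this way. We call the fixed variable the *origin*.

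Shioura [12] compared Murota's steepest descent algorithm [9] with Kolmogorov's primal algorithm [3], and showed that the former is the implementation of the latter with the fewest iterations. The two algorithms differ in a further respect. Murota's algorithm can be stated without an origin, whereas the moves available to Kolmogorov's depend on it. An L-convex function, however, has no distinguished variable. This note determines the cost of letting the origin vary.

### 1.1 L-convex Functions

Let $N$ be a set of $n$ elements. For $p\in\mathbf Z^N$ and $c\in\mathbf Z$, we abbreviate $p+c\mathbf 1$ to $p+c$. We write $\chi_X$ for the characteristic vector of $X\subseteq N$, and put $R(p)=\max_v p(v)-\min_v p(v)$.

Throughout, $g:\mathbf Z^N\to\mathbf R\cup\{+\infty\}$ is an L-convex function with a minimizer and a finite minimum value $g^*$. Thus
$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q),\qquad g(p+1)=g(p)\qquad(p,q\in\mathbf Z^N).$$
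L-convexity is preserved by sums and by constraints $p(w)-p(v)\le c$, provided that the domain remains nonempty. If $f$ is a submodular set function with $f(\emptyset)=f(N)=0$, then its Lovász extension
$$\hat f(p)=\sum_{c\in\mathbf Z}f(\{v\mid p(v)\ge c\})$$
is L-convex. These facts and the following criterion can be found in [8].

**Theorem 1** ([8]). *A vector $p\in\operatorname{dom}g$ minimizes $g$ if and only if $g(p)\le g(p+\chi_X)$ for all $X\subseteq N$.*

We write $[l,u]=\{q\in\mathbf Z^N\mid l\le q\le u\}$, allowing infinite bounds. The distance from $p$ to the minimizers is
$$\mu(p)=\min\{r\in\mathbf Z_+\mid [p-r,p]\cap\arg\min g\ne\emptyset\}.$$
For any choice of origin, this is the quantity $\alpha^+(p)+\alpha^-(p)$ of [12]. We shall often use the following standard consequence of submodularity.

**Lemma 2.** *Let $x\in\operatorname{dom}g$ minimize $g$ on $[l,u]$, and let $c\in\mathbf Z$.*
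*(i) If $q\le u+c$, then $g(q\wedge(x+c))\le g(q)$.*
*(ii) If $q\ge l+c$, then $g(q\vee(x+c))\le g(q)$.*

*Proof.* The vector $x+c$ minimizes $g$ on $[l+c,u+c]$. This box contains $q\vee(x+c)$ in case (i), and $q\wedge(x+c)$ in case (ii). Apply submodularity. □

### 1.2 Algorithm and Results

We study the following algorithm.

> **Kolmogorov's algorithm with a moving origin**
> S0: Take $p^\circ\in\operatorname{dom}g$ and put $p:=p^\circ$.
> S1: Choose any origin $v\in N$ and sign $\varepsilon\in\{1,-1\}$ such that $g(p+\varepsilon\chi_X)<g(p)$ for some $X\subseteq N\setminus\{v\}$. If there is no such choice, stop.
> S2: Let $X$ be any minimizer of $g(p+\varepsilon\chi_X)$ over $X\subseteq N\setminus\{v\}$. Put $p:=p+\varepsilon\chi_X$ and return to S1.

An update is an *up step* if $\varepsilon=1$ and a *down step* if $\varepsilon=-1$. By the number of iterations we mean the number of updates.

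Since $p-\chi_X$ and $p+\chi_{N\setminus X}$ differ by $\mathbf 1$, a step moves by the best set avoiding $v$ or by the best set containing $v$. By Theorem 1, every origin admits a step unless $p$ is a minimizer.

If the origin never changes, this is Kolmogorov's algorithm [3, 4]. It then takes at most $\beta^+(p^\circ)+\beta^-(p^\circ)$ iterations in the notation of [12], and hence at most $2\mu(p^\circ)$; see [11] and Lemma 6(i) below. Murota's algorithm takes exactly $\mu(p^\circ)$ iterations [12, 10]. The analysis for a fixed origin uses the monotonicity of $\beta^+$ and $\beta^-$, which is lost when the origin moves. We know of no earlier analysis of that case.

The behavior changes already for three variables. For the function $\varphi$ of Section 2.2.1, the algorithm can follow the polygon
$$\begin{aligned}(0,m,0)&\to(0,m,m)\to(0,0,m)\to(m,0,m)\to(m,0,0)\\&\to(m,m-1,0)\to(m-1,m-1,0)\to(0,m-1,0).\end{aligned}$$
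A whole revolution around the minimizers reduces the distance by only one. Our main result shows that quadratic growth in the distance is the worst possible, and also determines the dependence on $n$.

**Theorem 3.** *(i) A run that uses at most $k$ different origins has at most $3k^2\mu(\mu+1)$ iterations, where $\mu=\mu(p^\circ)$. This holds for every $n$ and every choice of signs and minimizers.*

*(ii) For all $n\ge3$ and $\mu\ge1$, there is an instance with $\mu(p^\circ)=\mu$ and a run of at least $3\mu^2+2\mu$ iterations. For $n\ge8$, there is also one with a run of at least $(\lfloor n/2\rfloor-2)^2\mu(\mu+1)/2$ iterations.*

*Hence the worst-case number of iterations is $\Theta(n^2\mu^2)$, uniformly for $n\ge3$ and $\mu\ge1$.*

We do not determine the constant factor, nor whether two origins already allow quadratic growth.

The polynomial bound does not survive the prescription of a second element. A *doubly prescribed step* chooses distinct $v,w\in N$ and moves to a best vector $p+\chi_X$ with $v\in X$ and $w\notin X$, provided that this strictly decreases $g$.

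**Theorem 4.** *For every positive multiple $n$ of $8$, there is an instance with $\mu(p^\circ)\le3$ that admits $2^{n/4}$ consecutive doubly prescribed steps.*

Some related ideas appear elsewhere. For M-convex functions, descent methods that choose one element of the move arbitrarily are well known [6]. Our function $\beta$ and Lemma 6(ii) come from [3, 12]. Geometrically scaled submodular functions, similar in spirit to the one in Section 2.2.2, were used by Goemans–Gupta–Jaillet [2] to obtain sequences of quadratically many sets in a different problem. Kolmogorov [5] extended the fixed-origin method to submodular functions on trees.

## 2 Analysis of the Number of Iterations

We prove the two parts of Theorem 3 in Sections 2.1 and 2.2, and Theorem 4 in Section 2.3.

### 2.1 Upper Bound

Fix a finite initial part $p_0,p_1,\ldots$ of a run, where step $t$ leads from $p_{t-1}$ to $p_t$. Restricting $g$ by $R(q)\le K$ for a large $K$ changes neither these steps nor the values $\mu(p_t)$. We may therefore assume that $\operatorname{dom}g$ is finite up to translation by $\mathbf 1$, so that all finite minima below are attained.

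#### 2.1.1 Effect of a Single Step

An up step $p\to p'$ with origin $v$ minimizes $g$ on $[p,p^+]$, where $p^+=p+1-\chi_{\{v\}}$. By Lemma 2, for every $c\in\mathbf Z$,
$$q\ge p+c\ \Longrightarrow\ g(q\vee(p'+c))\le g(q),\tag{1}$$
$$q\le p^++c\ \Longrightarrow\ g(q\wedge(p'+c))\le g(q).\tag{2}$$
A down step minimizes $g$ on $[p^-,p]$, where $p^-=p-1+\chi_{\{v\}}$. In this case
$$q\le p+c\ \Longrightarrow\ g(q\wedge(p'+c))\le g(q),\tag{3}$$
$$q\ge p^-+c\ \Longrightarrow\ g(q\vee(p'+c))\le g(q).\tag{4}$$

Let $G(l,u)$ be the minimum of $g$ on $[l,u]$. Let $d(s,t)$ be the number of down steps among the steps $s+1,\ldots,t$.

**Lemma 5.** *If $s\le t$ and $r\ge d(s,t)$, then*
$$G(p_t-r,p_t)\le G(p_s-r,p_t)\le G(p_s-r,p_s).$$

*Proof.* For $s\le\tau\le t$ we have $p_s-r\le p_\tau$ and $p_\tau-r\le p_t$.

The value $G(p_s-r,p_\tau)$ is nonincreasing in $\tau$. Indeed, an up step enlarges the box, and for a down step we replace $q$ by $q\wedge p_\tau$ and use (3). This proves the right inequality.

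The value $G(p_\tau-r,p_t)$ is also nonincreasing in $\tau$. A down step enlarges the box, and for an up step we replace $q$ by $q\vee(p_\tau-r)$ and use (1). This proves the left inequality. □

In particular, $G(p_t-r,p_t)$ is nonincreasing in $t$ for every $r\ge0$. Hence so is $\mu(p_t)$.

From now on fix $y\in N$, and call an up step with origin $y$ a *$y$-step*. Put
$$C(p)=\{q\mid q\ge p,\ q(y)=p(y)\}.$$
Let $\beta(p)$ be the least $r\ge0$ such that some minimizer $x$ of $g$ on $C(p)$ satisfies $x\le p+r$.

**Lemma 6.** *(i) $\beta(p)\le\mu(p)$.*
*(ii) A $y$-step $p\to p'$ satisfies $\beta(p')\le\beta(p)-1$.*
*(iii) Every step $p\to p'$ satisfies $\beta(p')\le\beta(p)+\delta$, where $\delta=1$ if $p'(y)>p(y)$ and $\delta=0$ otherwise.*

*Proof.* Put $\beta=\beta(p)$, and let $x\le p+\beta$ minimize $g$ on $C(p)$.

[Proof of (i)] Take a global minimizer $x^*\in[p,p+\mu(p)]$. Then $x\wedge x^*\in C(p)$, and $g(x\wedge x^*)\le g(x)$ by Lemma 2.

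[Proof of (ii)] We have $\beta\ge1$, since $p'\in C(p)$ and $g(p')<g(p)$. By (1), the vector $x_1=x\vee p'$ minimizes $g$ on $C(p)$, and it satisfies $x_1\le p^++\beta-1$. By (2), the vector $x_1\wedge(p'+\beta-1)$ is also a minimizer on $C(p)$. It belongs to $C(p')\subseteq C(p)$.

[Proof of (iii)] Let $z$ minimize $g$ on $C(p')$. Since $z(y)\le p(y)+\delta$, Lemma 2(i) gives $g(z_1)\le g(z)$ for $z_1=z\wedge(x+\delta)$. Moreover,
$$z_1(y)=p'(y),\qquad p\wedge p'\le z_1\le p+\beta+\delta.$$
For an up step put $z_2=z_1\vee p'$ and use (1). For a down step put $z_2=z_1\wedge(p'+\beta)$ and use (3). In both cases $z_2$ minimizes $g$ on $C(p')$, and $z_2\le p'+\beta+\delta$. □

#### 2.1.2 Analysis of One Phase

A *phase* is a maximal stretch of the run on which $\mu(p_t)$ has a constant value $m\ge1$. Fix a phase and renumber its vectors as $p_0,\ldots,p_T$. Define
$$H_t(i)=G(p_t-m+i,\ p_t)\qquad(0\le i\le m).$$
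Each $H_t(i)$ is nonincreasing in $t$. Also $H_t(0)=g^*<H_t(1)$ and $H_t(m)=g(p_t)$.

We first show that many $y$-steps require many down steps.

**Lemma 7.** *If steps $s\le t$ of the phase are $y$-steps and $d(s,t)\le m-1$, then at most $2m-1$ of the steps $s,\ldots,t$ are $y$-steps.*

*Proof.* We claim that $p_t(y)\le p_s(y)$. Suppose not, so that $s<t$. By Lemma 5, the box $[p_s-m,p_{t-1}]$ contains a global minimizer $x$. Taking its meet with a global minimizer in $[p_s-m,p_s]$, we may assume $x\le p_s$ as well. Then $x(y)+1\le p_t(y)=p_{t-1}(y)$, and so $x+1\le p_{t-1}^+$.

By (2), the vector $(x+1)\wedge p_t$ is a global minimizer. It lies in $[p_s-m+1,p_t]$. Lemma 5 now gives $H_t(1)=g^*$, a contradiction.

Thus the steps $s,\ldots,t$ raise $y$ no more often than they lower it, and hence at most $m-1$ times. Since $\beta(p_{s-1})\le m$ and $\beta(p_t)\ge0$, Lemma 6 gives the bound. □

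Let $W$ be the set of origins used in down steps. For $w\in W$, put
$$\gamma(w)=\max\{x(w)-x(y)\mid x\in\arg\min g\},$$
$$h_w(i)=\min\{g(q)\mid q(w)-q(y)\ge\gamma(w)+i\}\qquad(0\le i\le m).$$
Call a pair $(i,c)$ a *fork* if, for some $w,w'\in W$, the sequences $h_w$ and $h_{w'}$ first differ at index $i$, and $c=h_w(i)>h_{w'}(i)$.

If $W\ne\emptyset$, there are at most $|W|-1$ forks. To see this, arrange the sequences in their prefix tree. The tree has at most $|W|$ leaves, and a node with $e$ children accounts for $e-1$ forks.

The next lemma is the core of the analysis. After an initial period, each $y$-step either brings some $H_t(j)$ down to a value $h_w(j)$, or occurs shortly after $H$ has fallen past a fork.

**Lemma 8.** *Let step $t$ of the phase be a $y$-step with $d(0,t)\ge m$. Then at least one of the following holds.*

*(a) $H_{t-1}(j)>H_t(j)=h_w(j)$ for some $w\in W$ and $1\le j\le m$.*

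*(b) $H_s(i)\ge c>H_t(i)$ for some fork $(i,c)$ and some $s<t$ with $d(s,t)\le m-1$.*

*Proof.* Let $j$ be the least index with $H_t(j)<H_{t-1}(j)$. Then $1\le j\le m$. Put $r=m-j$. Let $u$ be the vector with $u(y)=p_t(y)$ and all other components $+\infty$.

[Removing the upper bounds] We first show that
$$G(l,u)=G(l,p_t)\qquad\text{for all }l\le p_t-r.\tag{5}$$
Write $p=p_{t-1}$, and let $x$ minimize $g$ on $[p-r-1,p]$. By (2), Lemma 5 and the choice of $j$,
$$G(p-r-1,p^+)=G(p-r-1,p_t)\ge H_t(j-1)=H_{t-1}(j-1)=g(x).$$
Hence $x$ also minimizes $g$ on $[p-r-1,p^+]$.

Choose a minimizer $z$ of $g$ on $[p-r,u]$ and an integer $c\ge0$ with $z\le p^++c$, making $c$ as small as possible. If $c\ge1$, then $z\wedge(x+c)$ is another minimizer on $[p-r,u]$, by Lemma 2(i). It is at most $p^++c-1$, because $x\le p$ and $z(y)\le p(y)$. This contradicts the choice of $c$, so $z\le p^+$.

By (2) and (1), the vector $x_0=(z\wedge p_t)\vee(p_t-r)$ minimizes $g$ on $[p-r,u]$. It lies in $[p_t-r,p_t]$. If $l\le p_t-r$ and $q\in[l,u]$, then $q\wedge x_0\in[l,p_t]$, and $g(q\wedge x_0)\le g(q)$ by Lemma 2(i). This proves (5).

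[Looking back over the down steps] Let $s_0>\cdots>s_{j-1}$ be the last $j$ down steps before $t$, with origins $w_0,\ldots,w_{j-1}$. Put $s_j=s_{j-1}-1$, so that $d(s_b,t)=b$ for $0\le b\le j$. Define
$$\lambda_b(i)=G(p_{s_b}-m+i,\ u)\qquad(0\le b\le j,\ \ 0\le i\le j-b).$$
The lower bound of this box is at most $p_t-r$. Hence (5) and Lemma 5 give
$$H_t(i)\le\lambda_b(i)\le H_{s_b}(i).\tag{6}$$
In particular, $\lambda_b(0)=g^*$, and $\lambda_b(1)>g^*$ for $b<j$. Since $p_{s_0}\le p_t$, we also have $\lambda_0(j)\le H_t(j)$, and therefore $\lambda_0(j)=H_t(j)$.

We claim that, for $0\le b<j$ and $0\le i<j-b$,
$$h_{w_b}(i)\le\lambda_{b+1}(i),\tag{7}$$
$$h_{w_b}(i)=\lambda_{b+1}(i)\ \Longrightarrow\ h_{w_b}(i+1)=\lambda_b(i+1).\tag{8}$$

[Proof of (7) and (8)] Write $w=w_b$ and $\bar p=p_{s_b-1}$. Put $a=\bar p(w)-m-p_t(y)$ and
$$\eta(i)=\min\{g(q)\mid q(w)-q(y)\ge a+i\}.$$
We prove (7) and (8) with $\eta$ in place of $h_w$, and then show that $\eta=h_w$.

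Let $x$ attain $\lambda_{b+1}(i)$. All steps $\tau$ with $s_{b+1}<\tau<s_b$ are up steps, and they satisfy $p_\tau-m+i\le p_t$. Applying (1) to them in turn, we may assume $x\ge\bar p-m+i$. Then $x(w)-x(y)\ge a+i$, so $\eta(i)\le\lambda_{b+1}(i)$.

Since $p_{s_b}(w)=\bar p(w)$, the definitions give $\eta(i+1)\le\lambda_b(i+1)$. Suppose now that $\eta(i)=g(x)$. Let $z$ attain $\eta(i+1)$, translated so that $z(y)=p_t(y)$. Then
$$z(w)\ge\bar p(w)-m+i+1.$$
The vector $z\wedge x$ is feasible for $\eta(i)$, so submodularity gives $g(z\vee x)\le g(z)$. Moreover,
$$z\vee x\ge(\bar p-1+\chi_{\{w\}})-m+i+1.$$
By (4), the vector $z\vee x\vee(p_{s_b}-m+i+1)$ has value at most $g(z)$. It is feasible for $\lambda_b(i+1)$. Hence $\eta(i+1)=\lambda_b(i+1)$.

Taking $i=0$ gives $\eta(0)=g^*$ and then $\eta(1)=\lambda_b(1)>g^*$. Thus $a=\gamma(w)$ and $\eta=h_w$.

[Conclusion] Call $b<j$ *exact* if $\lambda_b(i)=h_{w_b}(i)$ for all $0\le i\le j-b$. By (8), the index $j-1$ is exact. If $0$ is exact, then $H_t(j)=\lambda_0(j)=h_{w_0}(j)$, and (a) holds.

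Otherwise, choose $b\le j-2$ such that $b+1$ is exact and $b$ is not. By (7),
$$h_{w_b}(i)\le h_{w_{b+1}}(i)\qquad(0\le i<j-b).$$
Equality cannot hold throughout, since (8) would then make $b$ exact. Let $i\ge1$ be the first index with strict inequality. Then $(i,h_{w_{b+1}}(i))$ is a fork. By (6), and by (8) at $i-1$,
$$H_t(i)\le\lambda_b(i)=h_{w_b}(i)<h_{w_{b+1}}(i)=\lambda_{b+1}(i)\le H_{s_{b+1}}(i).$$
Since $d(s_{b+1},t)=b+1\le m-1$, we obtain (b). □

*Proof of Theorem 3(i).* We count the $y$-steps of the phase in three groups.

- By Lemma 7, at most $2m-1$ of them have $d(0,t)\le m-1$.
- Since $H_t(j)$ is nonincreasing, each pair $(w,j)$ occurs in (a) at most once. This accounts for at most $km$ steps.
- For a fork $(i,c)$ occurring in (b), let $\tau$ be the first time with $H_\tau(i)<c$. Every step $t$ satisfying (b) for this fork has $t\ge\tau$ and $d(\tau,t)\le m-1$. By Lemma 7, the forks account for at most $(k-1)(2m-1)$ steps.

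Thus the phase contains at most $k(3m-1)$ $y$-steps, and at most $k^2(3m-1)$ up steps in all. Replacing $g(p)$ by $g(-p)$ gives the same bound for down steps. Adding the step that leaves each phase, the total is at most
$$\sum_{m=1}^{\mu}\bigl(2k^2(3m-1)+1\bigr)\le3k^2\mu(\mu+1).\qquad\square$$

### 2.2 Lower Bound

In this section we identify vectors that differ by a multiple of $\mathbf 1$. Our runs are assembled from pieces of the following kind.

**Lemma 9.** *Let $p\in\operatorname{dom}g$ satisfy $p(w)-p(v)=m$, where $v\ne w$. Suppose that $g(q)>g(p)$ whenever $q(w)-q(v)>m$. Then the algorithm can move from $p$ to a minimizer of $g$ subject to $q(w)-q(v)\ge m$.*

*Proof.* Perform up steps with origin $v$ and down steps with origin $w$ as long as possible. This terminates by Theorem 3(i). These steps cannot decrease $p(w)-p(v)$, and by the assumption they cannot increase it.

At the final vector, any feasible move $\chi_X$ has $v\notin X$ or $w\in X$. It therefore does not decrease $g$. Apply Theorem 1 to the constrained function. □

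We call this piece of a run *processing the pair $(v,w)$*.

#### 2.2.1 Functions of Three Variables

Define $f$ on the subsets of $\{1,2,3\}$ by $f(\emptyset)=f(\{1,2,3\})=0$ and the following table.

| $S$ | $\{1,2\}$ | $\{2\}$ | $\{2,3\}$ | $\{3\}$ | $\{1,3\}$ | $\{1\}$ |
|---|---|---|---|---|---|---|
| $f(S)$ | 10 | 9 | 8 | 7 | 6 | 5 |

This function is submodular, since its nonzero values lie between $5$ and $10$. Put $\theta(x)=x_2-x_3$ if $x_1>x_2>x_3$, and $\theta(x)=0$ otherwise. Define
$$\varphi(x)=6\bigl(R(x)^2-\theta(x)\bigr)+\hat f(x)\qquad(x\in\mathbf Z^3).$$

**Lemma 10.** *(i) The function $\varphi$ is L-convex.*

*(ii) If $R(x)<R(x')$, then $\varphi(x)<\varphi(x')$.*

*(iii) For $m\ge1$, the minimizer of $\varphi$ subject to $x_w-x_v\ge m$ is unique and is given below.*

| $(v,w)$ | $(3,2)$ | $(1,2)$ | $(1,3)$ | $(2,3)$ | $(2,1)$ | $(3,1)$ |
|---|---|---|---|---|---|---|
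| minimizer | $(0,m,0)$ | $(0,m,m)$ | $(0,0,m)$ | $(m,0,m)$ | $(m,0,0)$ | $(m,m-1,0)$ |

*Proof.* [Proof of (i)] Translation invariance is clear. It remains to check $\Delta_i\Delta_j(R^2-\theta)\le0$ for $i\ne j$, where $\Delta_i$ is the forward difference in $x_i$.

The function $R^2$ is submodular, because $R(x)^2=\min\{(a-b)^2\mid b\mathbf 1\le x\le a\mathbf 1\}$ and $(a-b)^2$ is submodular in $(a,b)$. So only points with $\Delta_i\Delta_j\theta<0$ need attention.

Write $\xi=x_1-x_2$ and $\zeta=x_2-x_3$. Let $[\cdot]$ denote the indicator of a condition, and let $\zeta_+=\max(\zeta,0)$. Then $\theta=[\xi\ge1]\zeta_+$, and
$$\begin{aligned}
\Delta_1\Delta_3\theta&=-[\xi=0][\zeta\ge1],\\
\Delta_1\Delta_2\theta&=[\xi=1](\zeta+1)_+-[\xi=0]\zeta_+,\\
\Delta_2\Delta_3\theta&=[\xi\ge1][\zeta\ge1]-[\xi\ge2][\zeta\ge0].
\end{aligned}$$
The negative cases are the following, and in each of them $\Delta_i\Delta_jR^2\le\Delta_i\Delta_j\theta$.

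| $(i,j)$ | condition | $\Delta_i\Delta_j\theta$ | $\Delta_i\Delta_jR^2$ |
|---|---|---|---|
| $(1,3)$ | $\xi=0,\ \zeta\ge1$ | $-1$ | $-2$ |
| $(1,2)$ | $\xi=0,\ \zeta\ge1$ | $-\zeta$ | $-2\zeta-1$ |
| $(2,3)$ | $\xi\ge2,\ \zeta=0$ | $-1$ | $-2\xi+1$ |

[Proof of (ii)] We have $5R\le\hat f\le10R$. Where $\theta\ne0$, we have $\hat f-6\theta=5\xi+4\zeta$. Hence $6R^2+4R\le\varphi\le6R^2+10R$ everywhere. These ranges are disjoint and increasing in $R$.

[Proof of (iii)] By (ii), we may assume that $x_v=0$ and $x_w=m$, and that the third variable $x_e$ has a value $c\in[0,m]$. Then
$$\hat f(x)=c\,f(\{w,e\})+(m-c)f(\{w\}).$$
For the first five pairs $\theta=0$, and the claim follows from the table of $f$. For $(3,1)$, the value of $\hat f-6\theta$ is $5m-c$ if $c<m$, and $10m$ if $c=m$. □

*Proof of Theorem 3(ii), first bound.* Start from $(0,\mu,0)$. The minimizers of $\varphi$ are the constant vectors, so the initial distance is $\mu$.

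For $m=\mu,\ldots,1$, perform a *round* that processes the six pairs of Lemma 10(iii) in order. Each pair has difference $m$ when its turn comes, and Lemma 9 applies by Lemma 10(ii). From $(m,m-1,0)$, a down step with origin $2$ leads to $(m-1,m-1,0)$, since no other choice reduces $R$. The next round can then begin.

A step changes each difference of two variables by at most one. The first round therefore has at least $5\mu$ steps, and each later round has at least $6m$. The sum is $3\mu^2+2\mu$. For $n>3$, add variables on which the function does not depend. □

#### 2.2.2 Functions of $n$ Variables

We now insert a detour of length $\Omega(n^2m)$ into each round. Let $\ell\ge2$ and $n=2\ell+4$. Put
$$N=\{1,2,3\}\cup V\cup W,\qquad V=\{v_1,\ldots,v_\ell\},\qquad W=\{w_1,\ldots,w_{\ell+1}\}.$$
For $1\le i\le\ell$, let $v_{i,1},\ldots,v_{i,\ell}$ list $V$ in increasing order of index if $i$ is odd, and in decreasing order if $i$ is even. Thus $v_{i+1,1}=v_{i,\ell}$. Define
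$$P_{i,s}=\{v_{i,1},\ldots,v_{i,s}\}\quad(0\le s\le\ell-2),\qquad P_{i,\ell-1}=\{v_{i,1},\ldots,v_{i,\ell-1},w_{i+1}\}.$$

For $S\subseteq N$, put
$$\begin{aligned}
F_0(S)&=[2\in S,\ w_1\notin S],\\
F_i(S)&=\textstyle\sum_{s=1}^{\ell-1}[w_i\in S,\ P_{i,s}\not\subseteq S]\qquad(1\le i\le\ell),\\
F_{\ell+1}(S)&=\textstyle\sum_{e\in V\cup W}[\,|S\cap\{1,e\}|=1\,].
\end{aligned}$$
These functions vanish at $\emptyset$ and $N$. They are submodular because $[w\in S,\ P\not\subseteq S]$ equals $[w\in S]-[P\cup\{w\}\subseteq S]$, and $F_{\ell+1}$ is a cut function. Their values are integers in $[0,n-1]$. Hence
$$F=\sum_{i=0}^{\ell+1}n^{\ell+1-i}F_i$$
orders sets lexicographically by $(F_0,\ldots,F_{\ell+1})$.

Let $D$ be the set of vectors $p$ satisfying
$$R(p)\le\mu,\qquad p(v)\ge p(1)\quad(v\in V),\qquad p(w)\le p(3)\quad(w\in W).$$
Choose $M>\max_D\hat F$, and define the L-convex function
$$g(p)=M\varphi(p(1),p(2),p(3))+\hat F(p)\quad(p\in D),\qquad g(p)=+\infty\quad(p\notin D).$$
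Since $\varphi$ is integer-valued, $g$ compares vectors first by $\varphi$ and then by $\hat F$. Its minimizers are the constant vectors.

**Lemma 11.** *Let $1\le m\le\mu$. For each pair $(v,w)$ below, the minimizer of $g$ subject to $q(w)-q(v)\ge m$ is unique and equals $m\chi_S$.*

| $(v,w)$ | $(3,2)$ | $(v_1,2)$ | $(v_{i,s},w_i)$ with $1\le i,s\le\ell$ |
|---|---|---|---|
| $S$ | $\{2\}$ | $\{2,3,w_1\}$ | $S_{i,s}=\{3,w_i\}\cup P_{i,s-1}$ |

*For the pairs $(2,3)$, $(2,1)$ and $(3,1)$, the first three components of every minimizer are as in Lemma 10(iii).*

*Proof.* On $D$, the constraints for $(v_1,2)$ and $(v_{i,s},w_i)$ imply those for $(1,2)$ and $(1,3)$, respectively. The corresponding vector of Lemma 10(iii) extends to a feasible vector by giving $V$ the value $q(1)$ and $W$ the value $q(3)$. The same extension works for pairs within $\{1,2,3\}$. So Lemma 10(iii) determines the first three components in every case.

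Consider a pair in the table, and normalize these components to lie in $\{0,m\}$. Then $q(v)=0$ and $q(w)=m$. Each level set $\{e\mid q(e)\ge c\}$ with $1\le c\le m$ contains $w$, avoids $v$, and has the prescribed intersection with $\{1,2,3\}$. It meets $W$ only if it contains $3$. Call such sets *admissible*.

Every other level set contains all or none of $1,2,3$. By the term $F_{\ell+1}$, it has positive value unless it is $\emptyset$ or $N$. It therefore suffices to show that the listed $S$ is the unique admissible minimizer of $F$.

For $(3,2)$, admissible sets avoid $W$. Hence $F_0,\ldots,F_\ell$ are constant on them, and $F_{\ell+1}$ selects $\{2\}$.

For $(v_1,2)$, the condition $F_0=0$ forces $w_1$ into the set, and then $F_1=\ell-1$. The remaining terms select $\{2,3,w_1\}$.

For $(v_{i,s},w_i)$, every admissible set has $F_i\ge\ell-s$, with equality only if it contains $P_{i,s-1}$. The set $S_{i,s}$ attains equality and has $F_0=\cdots=F_{i-1}=0$. So every admissible minimizer contains $S_{i,s}$.

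The terms $F_{i+1},\ldots,F_\ell$ vanish at $S_{i,s}$, except for $F_{i+1}$ when $s=\ell$ and $i<\ell$. In that case $F_{i+1}=\ell-1$ on all admissible supersets, since they contain $w_{i+1}$ and avoid $v_{i+1,1}$. Finally, $F_{\ell+1}$ selects $S_{i,s}$ among its admissible supersets. □

*Proof of Theorem 3(ii), second bound.* Start from $\mu\chi_{\{2\}}$, whose distance is $\mu$. In round $m=\mu,\ldots,1$, process the pairs
$$(3,2),\ (v_1,2),\ \ (v_{1,1},w_1),\ldots,(v_{1,\ell},w_1),\ \ldots,\ (v_{\ell,1},w_\ell),\ldots,(v_{\ell,\ell},w_\ell),\ \ (2,3),\ (2,1),\ (3,1).$$
By Lemma 11, each pair has difference $m$ when its turn comes. In particular, $S_{i,s}$ avoids $v_{i,s+1}$ for $s<\ell$. For $i<\ell$, the set $S_{i,\ell}$ contains $w_{i+1}$ and avoids $v_{i+1,1}$.

A difference exceeding $m$ for any of these pairs forces the range of the first three components to exceed $m$. By Lemma 10(ii), the assumption of Lemma 9 is therefore satisfied.

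At the end of the round, lowering only the variable $1$ is feasible. So a down step with origin $2$ changes the first three components from $(m,m-1,0)$ to $(m-1,m-1,0)$, and the next round can begin.

Processing each pair $(v_{i,s},w_i)$ moves between vectors $m\chi_S$ and $m\chi_{S'}$, where $S$ and $S'$ are distinct nonempty proper subsets of $N$. This takes at least $m$ steps. The run thus has at least $\ell^2\mu(\mu+1)/2$ iterations. For odd $n$, add a variable on which the function does not depend. □

### 2.3 Two Prescribed Elements

We prove Theorem 4. Half of the variables follow an exponentially long walk, and each of their moves is paid for by one move in the other half.

Let $n=8h$ and $K=4h$. Partition $N$ into $V_1$, $V_2$ and $W=\{w_1,\ldots,w_K\}$, where $|V_1|=|V_2|=2h$. Put $V=V_1\cup V_2$.

**The walk on $V$.** Let $A_1,\ldots,A_L$ and $B_1,\ldots,B_L$ list the $h$-element subsets of $V_1$ and $V_2$, respectively, where $L=\binom{2h}{h}$. Start from $y_0=\chi_{A_1\cup B_1}\in\mathbf Z^V$. For $i=1,\ldots,L-1$, raise by one, one at a time, the elements of
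$$V_1\setminus A_i,\qquad A_{i+1},\qquad V_2\setminus B_i,\qquad B_{i+1},$$
in this order. This block of $K$ moves ends at $i+\chi_{A_{i+1}\cup B_{i+1}}$. We obtain vectors $y_0,\ldots,y_T$ with
$$T=K(L-1)\ge2hL\ge4^h=2^{n/4}.$$

These vectors are distinct up to translation by $\mathbf 1$. Indeed, the component sum determines $t\bmod K$. The $V_2$-part then identifies the block during its first half, and the $V_1$-part identifies it during its second half.

Define $\eta(y)=1-t/T$ if $y$ is a translate of $y_t$, and $\eta(y)=0$ otherwise. Put
$$Q(y)=\sum_{\{a,b\}\subseteq V}(y(a)-y(b))^2.$$
All mixed second differences of $Q$ equal $-2$, and $0\le\eta\le1$. Hence $Q+\eta$ is L-convex.

Up to translation, the multiset of components of $y_t$ depends only on $t\bmod K$. So $Q(y_t)=E(t)$ for some $K$-periodic function $E$ on $\mathbf Z$.

**The function.** The integer solutions of
$$z(w_1)\ge\cdots\ge z(w_K)\ge z(w_1)-1$$
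form a chain $(z_\sigma)_{\sigma\in\mathbf Z}$, indexed by the component sum $\sigma$. Passing from $z_\sigma$ to $z_{\sigma+1}$ raises one element, and the elements are raised in cyclic order.

On the vectors $p=(y,z_\sigma)$ with $R(p)\le2$, define
$$g(p)=Q(y)+\eta(y)-E(\sigma)+M\Bigl(\sum_{v\in V}y(v)-\sigma\Bigr),$$
and put $g=+\infty$ elsewhere. Here $M$ exceeds the difference between the largest and smallest values of $Q+\eta-E$ on this domain.

Any function on a chain is submodular, and $|V|=|W|=K$. Hence $g$ is L-convex with $g(p+1)=g(p)$. It has a minimizer because its domain is finite up to translation.

*Proof of Theorem 4.* The vectors $p_t=(y_t,z_t)$ lie in $\operatorname{dom}g$, and $g(p_t)=1-t/T+2hM$ is strictly decreasing in $t$.

At $p_t$, force into $X$ the element $v$ raised between $y_t$ and $y_{t+1}$. Force out of $X$ the element $w$ raised between $z_{t+1}$ and $z_{t+2}$. The $W$-part of any feasible $p_t+\chi_X$ is then $z_t$ or $z_{t+1}$. Hence
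$$|X\cap V|-|X\cap W|\ge0,$$
with equality only when $p_t+\chi_X=p_{t+1}$. By the choice of $M$, the doubly prescribed step leads to $p_{t+1}$.

Finally, every minimizer $x$ satisfies $\mu(p_0)\le R(p_0-x)\le R(p_0)+R(x)\le3$. □

## References

[1] S. Fujishige and K. Murota, Notes on L-/M-convex functions and the separation theorems, Math. Programming 88 (2000), 129–146.

[2] M. X. Goemans, S. Gupta, and P. Jaillet, Discrete Newton's algorithm for parametric submodular function minimization, Proc. IPCO 2017.

[3] V. Kolmogorov, Primal-dual algorithm for convex Markov random fields, Technical Report MSR-TR-2005-117, Microsoft Research, 2005.

[4] V. Kolmogorov and A. Shioura, New algorithms for convex cost tension problem with application to computer vision, Discrete Optimization 6 (2009), 378–393.

[5] V. Kolmogorov, Submodularity on a tree: Unifying L$^\natural$-convex and bisubmodular functions, arXiv:1007.1229.

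[6] S. Moriguchi, K. Murota, and A. Shioura, Scaling algorithms for M-convex function minimization, IEICE Trans. Fundamentals E85-A (2002), 922–929.

[7] K. Murota, Discrete convex analysis, Math. Programming 83 (1998), 313–371.

[8] K. Murota, Discrete Convex Analysis, SIAM, 2003.

[9] K. Murota, On steepest descent algorithms for discrete convex functions, SIAM J. Optimization 14 (2003), 699–707.

[10] K. Murota and A. Shioura, Exact bounds for steepest descent algorithms of L-convex function minimization, Operations Research Letters 42 (2014), 361–366.

[11] K. Murota and A. Shioura, Note on time bounds of two-phase algorithms for L-convex function minimization, Japan J. Industrial and Applied Mathematics 34 (2017), 429–440.

[12] A. Shioura, Note on L$^\natural$-convex function minimization algorithms: Comparison of Murota's and Kolmogorov's algorithms, Technical Report METR 2006-03, University of Tokyo, 2006.
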